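\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mc}{\mathcal}
\newcommand{\lip}{\mathrm{Lip}_K}
\newcommand{\LP}{\Lambda_{\mathrm{PAB}}}
\newcommand{\LU}{\Lambda_{\mathrm{UP}}}

\title{When is pay-as-bid cheaper than uniform pricing\\ in an unconcentrated market?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare pay-as-bid and uniform-price supply function auctions with asymmetric producers, independent private costs and uncertain demand. Demand is inelastic and has a Lipschitz density on a bounded interval. Costs are smooth and strongly convex, and at the competitive prices every producer runs strictly between zero and full capacity. For each format we compute the expected payment in excess of the competitive one, up to an error $o(H)$, as the Herfindahl index $H$ tends to zero. The formulas hold for every Bayesian Nash equilibrium, pure or mixed, in continuous supply functions or in Lipschitz supply functions with a large enough constant. Equilibria of the latter kind always exist. Unless the two leading terms tie, the formulas rank every equilibrium of one auction against every equilibrium of the other. For known quadratic costs with a common marginal cost at zero, the limiting ratio of the pay-as-bid markup to the uniform-price markup is below one and at most the coefficient of variation of demand. Private costs, or a steep marginal cost between two modes of demand, can reverse the ranking.
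\end{abstract}

\section{Introduction}

An operator who buys electricity by auction can pay each accepted offer its own price, or pay all of them the market-clearing price. Which rule costs less has been debated since the first wholesale markets opened. With inelastic demand, competitive analysis does not decide the matter: price-taking producers raise their pay-as-bid offers by just enough to make the expected payments equal. The ranking depends on how much market power each rule leaves to the producers.

\citet{VCF} measure this market power in a supply function model with asymmetric firms. They restrict bids to $K$-Lipschitz functions and show, for quadratic costs and a known affine demand, that the pay-as-bid outcome becomes perfectly competitive as $K\to\infty$. Its price is then lower than that of the linear uniform-price Supply Function Equilibrium. However, the latter equilibrium is selected by demand uncertainty, which their pay-as-bid game lacks and which they leave open. The obstacle to a comparison on equal terms is that, under uncertainty, pay-as-bid equilibria are often mixed and known only in special cases, while uniform-price equilibria may form a continuum.

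In this paper we make the comparison without solving for the equilibria. Producers may differ in size and technology, their cost functions are independent private information, and demand $D$ is random and inelastic. Let $H$ be the Herfindahl index of the capacities. Under smoothness and interiority conditions (Assumption~\ref{ass}), Theorems~\ref{th:pab} and~\ref{th:up} show that, as $H\to0$, the expected payments in all equilibria of the two auctions are
\[
R^0+\LP+o(H)\qquad\text{and}\qquad R^0+\LU+o(H)\,.
\]
Here $R^0$ is the competitive payment, and the markups $\LP$ and $\LU$ are explicit and $O(H)$. The excess production cost is $o(H)$ in both auctions. This covers the $K$-Lipschitz games for every $K\ge H^{-2}$. When costs are known, the markups read
\[
\LP=\E\Big[D\,\mu(D)\sum_i r_i'(D)^2\Big]\,,\qquad
\LU=\E\Big[D\,\pi'(D)\sum_i r_i(D)\,r_i'(D)\Big]\,,
\]
where $\pi(z)$ and $r_i(z)$ are the competitive price and outputs at demand $z$, and $\mu(z)=\E[\pi(D)-\pi(z)\mid D>z]$. Thus uniform-price market power comes from inframarginal output, whereas pay-as-bid market power comes from uncertainty about the price. Private costs add terms that involve the variance of total competitive supply.

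We then apply the formulas to producers that are alike up to scale. With known quadratic costs, $\LP/\LU$ is below one and at most the coefficient of variation of $D$. With general known costs and a non-decreasing hazard rate of demand, it is at most $1/2$. We characterize the demand distributions for which $\LP\le\LU$ under every known technology. We also show that private information alone can make every pay-as-bid equilibrium more expensive than every uniform-price equilibrium.

The proofs use a few deviations only. In the pay-as-bid auction, each producer moves its bid slightly toward its competitive share of the market's \emph{expected} supply. That this is unprofitable forces the allocation to be nearly efficient. Monotonicity of the bids then makes the effect of mixing negligible at order $H$. A second deviation, weighted so that the remaining misallocation cancels, identifies the payment.

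\subsection{Related literature}

\citet{KM} introduced supply function equilibria under uncertainty, and \citet{BZ} showed how far from competitive uniform-price equilibria can be. \citet{Hol} solved the symmetric pay-as-bid game with known costs and inelastic demand. He proved existence of a pure equilibrium under a decreasing hazard rate and found lower average prices than under uniform pricing. For symmetric pure equilibria with known costs, our formula for $\LP$ can be read off from his solution. \citet{AHP} point out that pure equilibria typically fail to exist and construct mixed ones in particular cases.

\citet{ACPRW} show that the revenue ranking is ambiguous in general, and rank linear equilibria of a symmetric model. \citet{PW} analyze pure equilibria with symmetrically informed bidders and compare optimally designed auctions. For constant marginal costs, \citet{FFH} compare the formats in duopoly, and \citet{CJS} compare their worst mixed equilibria with any number of firms and known demand. Private information is treated by \citet{HW} for flat marginal costs and by \citet{AH} for single-unit bidders.

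The closest results on all equilibria of large auctions are those of \citet{Sw99,Sw01}. He proves asymptotic efficiency of both formats with asymmetric private values and characterizes limiting bids and revenue; see \citet{HSV} for recent welfare bounds with unit demand. These limits do not give the next term, which decides the ranking. Expansions or rates are known for single-object auctions \citep{FGG} and for linear uniform-price equilibria of a Gaussian model \citep{Viv}. We know of no earlier determination of this term for all equilibria of divisible-good auctions. The limiting bid in Lemma~\ref{lem:bid} is the upper tail expectation familiar from \citet{Glo} and \citet{FR}. Lemma~\ref{lem:foc} is an integrated form of the first-order conditions in \citet{KM} and \citet{AHP}.

\subsection{Structure of the paper}

Section~\ref{sec:model} presents the model. Section~\ref{sec:ex} proves existence and collects the common tools. Sections~\ref{sec:pab} and~\ref{sec:up} compute the two markups. Section~\ref{sec:scale} compares them for producers that are alike up to scale, and Section~\ref{sec:concl} concludes.

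\section{Model and problem formulation}\label{sec:model}

\subsection{Auction games}

Each producer $i$ in $\mc N=\{1,\dots,n\}$ has a known capacity $k_i>0$. We normalize $\sum_ik_i=1$ and put $H=\sum_ik_i^2$, so that $k_i\le\sqrt H$. There is a price cap $\hat p$. Producer $i$ privately observes its random marginal cost function $c_i:[0,k_i]\to[0,\hat p]$, and its production cost is $C_i(q)=\int_0^qc_i$. The demand $D$ is a random quantity, unknown at the time of bidding. The variables $c_1,\dots,c_n,D$ are independent, with commonly known laws. Known costs are the case of degenerate laws. Define the price-taking supplies and their expected total by
\[
s_i(p)=\operatorname*{argmax}_{0\le q\le k_i}\{pq-C_i(q)\}\,,\qquad \bar s(p)=\sum_i\E s_i(p)\,.
\]

\begin{assumption}\label{ass}
There are $0<a<b<1$ and $L\ge1$ such that:
\begin{enumerate}
\item[(i)] $D$ has a density $f$ that is Lipschitz on $\mathbb R$ and positive exactly on $(a,b)$;
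\item[(ii)] every realization of $c_i$ is twice continuously differentiable, with
\[
\frac1{Lk_i}\le c_i'\le\frac L{k_i}\,,\qquad |c_i''|\le\frac L{k_i^2}\,;
\]
\item[(iii)] there are prices with $\bar s(p_a)=a$ and $\bar s(p_b)=b$ such that every realization of every $c_i$ satisfies $c_i(0)\le p_a-1/L$ and $c_i(k_i)\ge p_b+1/L$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force throughout. We write $G(z)=\Prob(D>z)$.

A bid of producer $i$ is a supply function in the set $\mc A_i$ of continuous non-decreasing $S_i:[0,\hat p]\to[0,k_i]$ with $S_i(0)=0$ and $S_i(\hat p)=k_i$. In particular, all capacity must be offered at the cap. Total supply and the market-clearing price are
\[
Q(p)=\sum_iS_i(p)\,,\qquad p^*=\min\{p:Q(p)=D\}\,.
\]

\begin{definition}[Auction games]
The \emph{pay-as-bid} (PAB) and \emph{uniform-price} (UP) auction games have action sets $\mc A_i$ and utilities
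\begin{equation}\label{eq:u}
u_i=p^*S_i(p^*)-\alpha\int_0^{p^*}S_i(p)\dd p-C_i(S_i(p^*))\,,
\end{equation}
with $\alpha=1$ and $\alpha=0$, respectively. In the corresponding \emph{$\lip$ games}, bids must also be $K$-Lipschitz.
\end{definition}

\subsection{Best responses and Nash equilibria}

A strategy chooses $S_i$ as a measurable function of $c_i$ and of an independent private randomization. The \emph{regret} $\eta$ of a strategy profile is the sum over producers of the supremal gain in expected utility from a unilateral change of strategy, with bids in $\mc A_i$. The (Bayesian, mixed) Nash equilibria of the auction game are the profiles with $\eta=0$. Nash equilibria of the $\lip$ game are defined in the same way, with all bids restricted to be $K$-Lipschitz.

We denote by $R$ the expected total payment to the producers. The competitive payment $R^0$ is the value of $\E[Dp^*]$ when every producer bids $s_i$. The \emph{efficiency loss} is the expected excess of total production cost over the least cost of producing $D$.

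\subsection{The two markups}

Let $J=[a',b']$ be the image under $\bar s$ of $[p_a-\frac1{2L},p_b+\frac1{2L}]$. On this price interval $s_i=c_i^{-1}$, so $J$ contains $[a,b]$ with a margin of at least $1/(2L^2)$ on each side. For $z$ in $J$, define
\[
\pi(z)=\bar s^{-1}(z)\,,\quad r_i(z)=s_i(\pi(z))\,,\quad \bar r_i(z)=\E r_i(z)\,,\quad V(z)=\sum_i\Var r_i(z)\,.
\]
These functions are twice continuously differentiable. Extend $\pi$ continuously by constants outside $J$, and for $0\le z<b$ put
\[
\mu(z)=\E[\pi(D)-\pi(z)\mid D>z]=\frac1{G(z)}\int_z^bG\pi'\,.
\]
The two markups are
\begin{align}
\LP&=\E\Big[D\mu(D)\Big(\sum_i\bar r_i'(D)^2+\tfrac12V''(D)\Big)+\pi'(D)\Big(V(D)-\tfrac12DV'(D)\Big)\Big]\,,\label{eq:LP}\\
\LU&=\E\Big[D\pi'(D)\Big(\sum_i\bar r_i(D)\bar r_i'(D)+\tfrac12V'(D)\Big)\Big]\,.\label{eq:LU}
\end{align}

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $f$, $\hat p$ and $L$. The notation $o(\cdot)$ refers to sequences of the following kind.

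\begin{definition}\label{def:seq}
An \emph{unconcentrated sequence} is a sequence of markets with the same $f$, $\hat p$ and $L$, each with a strategy profile, along which $H\to0$ and $\eta/H^2\to0$.
\end{definition}

\section{Existence of Nash equilibria and first-order conditions}\label{sec:ex}

Integrals over prices are Stieltjes integrals on $[0,\hat p]$, and integrals in $z$ are over $[0,1]$, unless indicated otherwise. Since $p<p^*$ if and only if $Q(p)<D$, averaging \eqref{eq:u} over $D$ gives
\begin{equation}\label{eq:Eu}
\E u_i=\E\int G(Q)\,\big[m_i\dd S_i+(1-\alpha)S_i\dd p\big]\,,\qquad m_i(p):=p-c_i(S_i(p))\,.
\end{equation}

\subsection{Lipschitz and discontinuous supply functions}

\begin{proposition}\label{prop:ex}
For either format and every $K\ge L$, the $\lip$ game has a Nash equilibrium, and each of its Nash equilibria has regret $\eta\le H/K$.
\end{proposition}

\begin{proof}
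A Bayesian game with independent types in Polish spaces, compact metric action sets, and bounded uniformly continuous payoffs has a mixed equilibrium \citep[Theorem 1 and Proposition 1]{MW}. Here the types lie in a closed subset of $C^2[0,k_i]$. The action sets contain $s_i$ and are compact in the uniform norm. Integration by parts shows that the integral in \eqref{eq:Eu} is Lipschitz in $(c_i,S_1,\dots,S_n)$ for that norm. Hence an equilibrium exists.

For a bid $S$ of producer $i$, write $u_i=w_S(p^*)$, where $w_S(p)=pS(p)-\alpha\int_0^pS-C_i(S(p))$. If $S\le s_i$, then $w_S$ is non-decreasing. Moreover $w_{S\wedge s_i}\ge w_S$, and replacing $S$ by $S\wedge s_i$ cannot lower $p^*$. It therefore suffices to consider deviations $S\le s_i$. For these, let
\begin{equation}\label{eq:env}
S^K(p)=\sup_x\{S(x)-K[x-p]_+\}\,.
\end{equation}
This function is non-decreasing and $K$-Lipschitz. It satisfies $S\le S^K\le s_i$ and $S^K(p)\le S(p+k_i/K)$, where $S=k_i$ above the cap. Replacing $S$ by $S^K$ thus lowers the clearing price and the bid on each unit by at most $k_i/K$. It does not reduce the quantity sold, and additional units are paid at least their marginal cost. The utility falls by at most $k_i^2/K$, and we sum over $i$.
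\end{proof}

Our results also apply to the \emph{game with jumps}, in which bids need only be right-continuous. There $p^*=\min\{p:Q(p)\ge D\}$, and an arbitrary measurable rule assigns quantities $q_i\in[S_i(p^*-),S_i(p^*)]$ that sum to $D$. Utility is \eqref{eq:u} with $q_i$ in place of $S_i(p^*)$.

\begin{proposition}\label{prop:jump}
Consider a Nash equilibrium of the game with jumps in which no unit is offered below cost, that is, $S_i\le s_i$. Its expected payment and efficiency loss are limits of those of profiles with bids in $\mc A_i$ whose regrets tend to zero.
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsection{First-order conditions}

For a family $h=(h_i)$ of random functions of price, define the linear functional
\begin{equation}\label{eq:L}
\mc L(h)=\sum_i\E\Big[m_i(p^*)h_i(p^*)-\alpha\int_0^{p^*}h_i\dd p-\int h_if(Q)\big(m_i\dd S_i+(1-\alpha)S_i\dd p\big)\Big]\,.
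\end{equation}

\begin{lemma}\label{lem:foc}
Let $\eta\le1$. If each $h_i$ is determined by $(c_i,S_i)$ and $S_i+h_i\in\mc A_i$, then $\mc L(h)\le O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, let $F_i(t)$ be the expected utility of producer $i$ when it alone deviates to $S_i+th_i$. We have $|h_i|\le k_i$, and $h_i$ has total variation at most $2k_i$. By \eqref{eq:Eu} and Assumption~\ref{ass}, $F_i'$ is $O(k_i)$-Lipschitz, and
\[
F_i'(0)=\E\int G(Q)\big[\dd(m_ih_i)-\alpha h_i\dd p\big]-\E\int h_if(Q)\big(m_i\dd S_i+(1-\alpha)S_i\dd p\big)\,.
\]
This is the $i$-th term of \eqref{eq:L}. Hence $t\mc L(h)\le\eta+O(t^2)$. Take $t=\sqrt\eta$, or let $t\to0$ if $\eta=0$.
\end{proof}

\subsection{Auxiliary estimates}

For a bounded function $\varphi$ on $[a,b]$, put
\[
\|\varphi\|_*=\sup_{[a,b]}f|\varphi|+\int_a^b|\varphi|\,.
\]
The next lemma uses monotonicity to turn mean-square bounds into uniform ones.

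\begin{lemma}\label{lem:int}
For all $A,\gamma>0$ there is $C=C(f,A,\gamma)$ such that
\[
\|\varphi\|_*\le\gamma+C\int f\varphi^2
\]
whenever $|\varphi|\le A$ and $z\mapsto\varphi(z)+Az$ is non-decreasing.
\end{lemma}

\begin{proof}
Since $f$ is continuous and vanishes at $a$ and $b$, we can choose $\delta>0$ so small that $|\varphi|\le2A\delta$ on $[a+2\delta,b-2\delta]$ implies $\|\varphi\|_*\le\gamma$. Suppose instead that $|\varphi(z)|>2A\delta$ at a point of this interval. Then $|\varphi|>A\delta$ on $[z,z+\delta]$ if $\varphi(z)>0$, and on $[z-\delta,z]$ otherwise. Thus $\int f\varphi^2\ge A^2\delta^3\min_{[a+\delta,b-\delta]}f$, whereas $\|\varphi\|_*\le A(1+\max f)$.
\end{proof}

Extend $r_i$ continuously and affinely on each side of $J$, so that $r_i(0)=0$ and $r_i(1)=k_i$. Put $g_i(z)=zr_i'(z)$ on $J$ and extend it in the same way, with $g_i(0)=g_i(1)=0$. Write
\[
r=\sum_ir_i\,,\qquad g=\sum_ig_i\,,\qquad \zeta(z)=r(z)-z\,.
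\]
On $J$, both $r_i$ and $k_i-r_i$ are at least $k_i/(2L^2)$. Assumption~\ref{ass} therefore gives
\begin{equation}\label{eq:rg}
r_i'\asymp k_i\,,\qquad|g_i'|\lesssim k_i\,,\qquad \E r(z)=z\ \text{ on }[0,1]\,,\qquad \E g(z)=z\ \text{ on }[0,b']\,.
\end{equation}
On $J$ we also have $|r_i''|\lesssim k_i$, $|\pi''|\lesssim1$, and
\begin{equation}\label{eq:key}
c_i(r_i(z))=\pi(z)\,,\qquad c_i'(r_i(z))\,g_i(z)=z\pi'(z)\,.
\end{equation}
The functions $g_i$ are chosen so that the last expression does not depend on $i$.

If $Y$ is a sum of independent variables, the $i$-th of which is $O(k_i)$, then
\begin{equation}\label{eq:mom}
\E(Y-\E Y)^4\lesssim H^2\,.
\end{equation}
This applies to $Q(p)$, $r(z)$, $r'(z)$, $g(z)$ and $g'(z)$. In particular, the event
\[
\mc O=\{r(a')>a\}\cup\{r(b')<b\}
\]
has probability $O(H^2)$. Outside $\mc O$ we have $r^{-1}([a,b])\subseteq J$, and the competitive price is $\pi(r^{-1}(D))$. Hence
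\begin{equation}\label{eq:R0}
R^0=\E\big[D\,\pi(r^{-1}(D))\big]+O(H^2)=\E\int G(r)\,(\pi r)'\dd z+O(H^2)\,.
\end{equation}

\section{The pay-as-bid markup}\label{sec:pab}

In this section $\alpha=1$, and we fix an unconcentrated sequence. We first compare the bids with reference bids, then show that the two are close, and finally compute the payment.

\subsection{Reference bids}

Let $y(p)=\E Q(p)$, $X(z)=\min\{p:y(p)=z\}$ and $y^*=y(p^*)$. The functions $y$ and $X$ are deterministic. Define
\[
T_i=r_i\circ y\in\mc A_i\,,\qquad e_i=S_i-T_i\,,\qquad T=\sum_iT_i\,,\qquad e=Q-T\,.
\]
The $e_i$ are independent, and $\E e(p)=0$ for every $p$.

Almost surely, each $S_i$ is constant on each of the countably many intervals on which $y$ is constant. Hence $e_i=k_i\,\varphi_i\circ y$, where $\varphi_i=(S_i\circ X-r_i)/k_i$. By \eqref{eq:rg}, $\varphi_i$ satisfies the hypotheses of Lemma~\ref{lem:int} on all of $[0,1]$, with $A=O(1)$. Put
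\[
\Omega=\sum_ik_i^2\,\E\|\varphi_i\|_*\,,\qquad \mc E=\sqrt{H\Omega}+H^{5/4}\,,
\]
so that $\Omega\lesssim\mc E\lesssim H$. By independence, $\E e(p)^2\le\sum_ik_i^2\,\E|\varphi_i(y(p))|$. Therefore
\begin{equation}\label{eq:var}
f(y(p))\,\E e(p)^2\le\Omega\,,\qquad\int_a^b\E e(X(z))^2\dd z\le\Omega\,.
\end{equation}

Given the costs and bids, the probability that $y^*\ge z$ is $G(Q(X(z)))$, and $Q(X(z))$ has mean $z$. By \eqref{eq:mom} and $k_i\le\sqrt H$,
\begin{equation}\label{eq:ystar}
\Prob(y^*\notin J)\lesssim H^2\,,\qquad\sup_z\big|\Prob(y^*\ge z\mid c_i,S_i)-G(z)\big|\lesssim\sqrt H\,.
\end{equation}
Monotonicity gives $\sup|Q-y|\le1/N+\sum_{j=0}^N|Q(X(j/N))-j/N|$ for every integer $N\ge1$. Taking $N\asymp H^{-1/4}$, we obtain
\begin{equation}\label{eq:sup}
\E\sup|Q-y|\lesssim H^{1/4}\,.
\end{equation}

\begin{lemma}\label{lem:agg}
Let $\Gamma(z)=\E[D-z]_+$. Then:
\begin{enumerate}
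\item[(i)] at every price, $|\E[\Gamma(Q)-\Gamma(T)]|+|\E[G(Q)e]|\lesssim\mc E$;
\item[(ii)] for $Y$ equal to $r'$, $g$ or $g'$,
\[
\int\Big|\E\big[\big(G(Q(X(z)))-G(r(z))\big)Y(z)\big]\Big|\dd z\lesssim\mc E\,;
\]
\item[(iii)] $|\E[\psi(p^*)e(p^*)]|\lesssim\mc E$ for every deterministic continuous $\psi$ whose uniform norm and total variation are $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p$, and put $z=y(p)$ and $\omega=|Q-z|+|T-z|$. Then $|e|\le\omega$ and $\E\omega^4\lesssim H^2$.

(i) Both $\Gamma(T)-\Gamma(Q)=\int_T^QG$ and $G(Q)e$ differ from the centered variable $G(z)e$ by $O((f(z)+\omega)\omega|e|)$. By Cauchy--Schwarz and \eqref{eq:var}, this error has expectation $O(\sqrt{H\Omega}+H^{3/2})$.

(ii) Take $p=X(z)$. We have $G(Q)-G(T)=-f(z)e+O(\omega|e|)$, $Y=O(1)$ and $\E[eY]=\E[e(Y-\E Y)]$. The integrand is therefore $O(\sqrt{H\,\E e^2})$, and by \eqref{eq:var} its integral over $[a,b]$ is $O(\sqrt{H\Omega})$. If $z$ is at distance $t>0$ from $[a,b]$, then $G(Q)-G(T)$ is $O(\omega^2)$ and vanishes unless $\omega\ge t$. The integrand is then $O(\min\{H,H^2/t^2\})$, which integrates to $O(H^{3/2})$.

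(iii) The function $\Theta=G(Q)e+\Gamma(Q)-\Gamma(T)$ vanishes at $0$ and $\hat p$, and
\[
\dd\Theta=-ef(Q)\dd Q-(G(Q)-G(T))\dd T\,.
\]
Averaging over $D$ and integrating by parts,
\[
\E[\psi(p^*)e(p^*)]=\E\int\psi ef(Q)\dd Q=\int\E\Theta\dd\psi-\E\int\psi\,(G(Q)-G(T))\,r'(y)\dd y\,.
\]
Apply (i) to the first term and (ii) to the second.
\end{proof}

\subsection{Characterization of equilibrium bids}

Put $\rho_i(p)=c_i(S_i(p))-\pi(y(p))$, so that $m_i=p-\pi(y)-\rho_i$. By \eqref{eq:key}, whenever $y(p)\in J$,
\begin{equation}\label{eq:rho}
\rho_ie_i\ge\frac{e_i^2}{Lk_i}\,,\qquad|\rho_i|\le\frac{L|e_i|}{k_i}\,,\qquad\rho_i\,g_i(y)=y\pi'(y)\,e_i+O\Big(\frac{e_i^2}{k_i}\Big)\,.
\end{equation}
Let $I=\sum_i\E e_i(p^*)^2/k_i$.

\begin{lemma}\label{lem:close}
The quantities $\Omega$, $\mc E$ and $I$ are $o(H)$. Moreover, let each $\ell_i$ be an $O(k_i)$-Lipschitz function on $[0,1]$, determined by $c_i$ and vanishing at $0$ and $1$. Then $\mc L((\ell_i\circ y)_i)=o(H)$.
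\end{lemma}

\begin{proof}
Take $h^0_i=-e_i$, the direction from $S_i$ to $T_i$. Then
\begin{align*}
\mc L(h^0)={}&\sum_i\E[\rho_i(p^*)e_i(p^*)]-\E[(p^*-\pi(y^*))e(p^*)]\\
&+\int\E[G(Q)e]\dd p+\sum_i\E\int e_im_if(Q)\dd S_i\,.
\end{align*}
The first term is at least $I/L-O(H^2)$, by \eqref{eq:rho} and \eqref{eq:ystar}. The next two are $O(\mc E)$, by Lemma~\ref{lem:agg}. Since $f(Q)\le f(y)+O(|Q-y|)$, the last is $O(\Omega+H^{5/4})$, by \eqref{eq:sup}. Together with Lemma~\ref{lem:foc}, this gives
\begin{equation}\label{eq:coerc}
I/L-O(\mc E)\le\mc L(h^0)\le O(\sqrt\eta)\,.
\end{equation}

In particular, $I\lesssim H$. The function $\varphi_i^2$ is determined by $(c_i,S_i)$ and has total variation $O(1)$. By \eqref{eq:ystar},
\[
\int f\varphi_i^2\le\E[\varphi_i(y^*)^2\mid c_i,S_i]+O(\sqrt H)\,.
\]
Hence $\sum_ik_i^2\,\E\int f\varphi_i^2\le\sqrt H\,I+O(H^{3/2})\lesssim H^{3/2}$. Lemma~\ref{lem:int} now yields $\limsup\Omega/H\le\gamma$ for every $\gamma>0$. Thus $\Omega$ and $\mc E$ are $o(H)$. Returning to \eqref{eq:coerc}, so are $I$ and $\mc L(h^0)$.

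Finally, by \eqref{eq:rg} there is a constant $\tau>0$ such that both functions $(r_i\pm\tau\ell_i)\circ y$ belong to $\mc A_i$. Lemma~\ref{lem:foc} gives $\mc L(h^0)\pm\tau\mc L((\ell_i\circ y)_i)\le O(\sqrt\eta)$, which proves the last claim.
\end{proof}

For a Lipschitz function $\ell$ with $\ell(0)=0$, write $B\ell=(X-\pi)\ell'-\pi'\ell$. Integration by parts gives
\[
(p^*-\pi(y^*))\,\ell(y^*)-\int_0^{p^*}\ell(y)\dd p=\int_0^{y^*}B\ell\dd z\,.
\]
With $\ell=\sum_i\ell_i$, the last claim of Lemma~\ref{lem:close} therefore reads
\begin{equation}\label{eq:test}
\E\int G(Q\circ X)\,B\ell\dd z=\sum_i\E[\rho_i(p^*)\ell_i(y^*)]+\sum_i\E\int m_i\,\ell_i(y)f(Q)\dd S_i+o(H)\,.
\end{equation}

\begin{lemma}\label{lem:bid}
We have $\int_a^bf\,|X-\pi-\mu|\to0$.
\end{lemma}

\begin{proof}
Let $\ell$ vanish at $0$ and $1$, have derivative $\operatorname{sign}(X-\pi-\mu)$ on $[0,b)$, and be affine on $[b,1]$. Apply \eqref{eq:test} with $\ell_i=k_i\ell$. By \eqref{eq:rho} and \eqref{eq:ystar}, the right-hand side is $O(\sqrt I+H)$. By \eqref{eq:mom}, the left-hand side is $\int G\,B\ell+O(\sqrt H)$. Since $\int_0^bG\pi'\ell=\int_0^bG\mu\ell'$, we get
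\[
\int_0^bG\,|X-\pi-\mu|=\int G\,B\ell\longrightarrow0\,.
\]
The claim follows because $X-\pi-\mu$ is uniformly bounded and $G>0$ on $[0,b)$.
\end{proof}

\subsection{The expected payment}

\begin{theorem}\label{th:pab}
Under Assumption~\ref{ass}, along every unconcentrated sequence of PAB auction games,
\[
R=R^0+\LP+o(H)\,,
\]
and the efficiency loss is $o(H)$.
\end{theorem}

\begin{proof}
We apply \eqref{eq:test} with $\ell_i=g_i$ and evaluate its three terms. By Lemma~\ref{lem:agg}(ii), the left-hand side is $\E\int G(r)\,Bg\dd z+o(H)$.

For the first sum on the right, let $\psi(p)$ be the value of $z\pi'(z)$ at the point of $J$ nearest to $y(p)$. By \eqref{eq:rho} and \eqref{eq:ystar}, this sum is $\E[\psi(p^*)e(p^*)]+O(I+H^2)$. It is $o(H)$ by Lemmas~\ref{lem:agg}(iii) and~\ref{lem:close}.

In the second sum, replacing $f(Q)$ by $f(y)$ costs $O(H^{5/4})$, by \eqref{eq:sup}. Replacing $m_i$ by $p-\pi(y)$ then costs $O(\Omega)$, by \eqref{eq:rho}. The integrand becomes $\Phi_i=(p-\pi(y))g_i(y)f(y)$, which satisfies
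\[
|\mathrm d\Phi_i|\lesssim k_i\big(f(y)\dd p+\mathbf 1_{[a,b]}(y)\dd y\big)\,.
\]
Thus $|\int\Phi_i\dd e_i|=|\int e_i\dd\Phi_i|\lesssim k_i^2\|\varphi_i\|_*$. We may therefore replace $\mathrm dS_i$ by $\mathrm dT_i=r_i'(y)\dd y$, at a total cost $O(\Omega)$. We have shown that
\begin{equation}\label{eq:star}
\E\int G(r)\,Bg\dd z=\int_a^bf\,(X-\pi)\,z\sum_i\E\big[r_i'(z)^2\big]\dd z+o(H)\,.
\end{equation}

The total payment is $\int[D-Q]_+\dd p$. By Lemma~\ref{lem:agg}(i) and integration by parts,
\[
R=\int\E\Gamma(T)\dd p+o(H)=\E\int G(r)\,Xr'\dd z+o(H)\,.
\]
Subtracting \eqref{eq:R0} gives
\begin{equation}\label{eq:diff}
R-R^0=\E\int G(r)\,Br\dd z+o(H)\,.
\end{equation}

It remains to evaluate $\E[G(r)\,B(r-g)]$. For $z>b'$ it is $O(H^2)$, since $G(r(z))=0$ outside $\mc O$. For $z<b'$ the variable $B(r-g)(z)$ is centered, by \eqref{eq:rg}. Using $G(r)=G(z)-f(z)\zeta+O(\zeta^2)$ and \eqref{eq:mom}, we find
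\[
\E[G(r)\,B(r-g)]=-f\,\E[\zeta\,B(r-g)]+O(H^{3/2})\,.
\]
On $[a,b]$ we have $r-g=\zeta-z\zeta'$ and $\E\zeta^2=V$, so that
\[
-\E[\zeta\,B(r-g)]=(X-\pi)\,z\,\E[\zeta\zeta'']+\pi'\big(V-\tfrac12zV'\big)\,.
\]
By independence, $\sum_i\E[r_i'^2]+\E[\zeta\zeta'']=\sum_i\bar r_i'^2+\frac12V''$, and this quantity is $O(H)$. Combining with \eqref{eq:star} and \eqref{eq:diff},
\[
R-R^0=\int_a^bf\Big[(X-\pi)\,z\Big(\sum_i\bar r_i'^2+\tfrac12V''\Big)+\pi'\big(V-\tfrac12zV'\big)\Big]\dd z+o(H)\,.
\]
By Lemma~\ref{lem:bid} we may replace $X-\pi$ by $\mu$, which gives \eqref{eq:LP}.

For the efficiency loss, suppose that $y^*\in J$ and evaluate all bids at $p^*$. Then $c_i(T_i)=\pi(y^*)$ for every $i$. By convexity, every feasible allocation $(q_i)$ of $D$ satisfies
\[
\sum_iC_i(q_i)\ge\sum_i\big[C_i(T_i)+\pi(y^*)e_i\big]\ge\sum_iC_i(S_i)-\frac L2\sum_i\frac{e_i^2}{k_i}\,.
\]
The loss is therefore $O(I+H^2)=o(H)$.
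\end{proof}

\section{The uniform-price markup}\label{sec:up}

The uniform-price auction may have many equilibria. The next result shows that they all have the same expected payment to first order.

\begin{theorem}\label{th:up}
Under Assumption~\ref{ass}, along every unconcentrated sequence of UP auction games,
\[
R=R^0+\LU+o(H)\,,
\]
and the efficiency loss is $o(H)$.
\end{theorem}

\begin{proof}
Let $P(z)=\min\{p:Q(p)=z\}$ and $v=r^{-1}$. In this proof we put
\[
M(z)=P(z)-\pi(v(z))\,,\qquad\varphi_i(z)=\frac{S_i(P(z))-r_i(v(z))}{k_i}\,,
\]
\[
I=\E\Big[M(D)^2+\sum_ik_i\varphi_i(D)^2\Big]\,,\qquad\Omega=\sum_ik_i^2\,\E\big[\|M\|_*+\|\varphi_i\|_*\big]\,.
\]
The functions $M$ and $\varphi_i$ satisfy the hypotheses of Lemma~\ref{lem:int} with $A=O(1)$. Also $\sum_ik_i\varphi_i=0$ and $\Omega\lesssim H$.

If $z=Q(p)\in(a,b)$, then $S_i(p)=S_i(P(z))$ and $P(z)\le p\le P(z+)$. Outside $\mc O$, \eqref{eq:key} therefore gives $f(Q)|m_i|\lesssim\|M\|_*+\|\varphi_i\|_*$ at every price. Hence
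\begin{equation}\label{eq:m}
\sum_ik_i^2\,\E\sup_pf(Q)|m_i|\lesssim\Omega+H^2\,.
\end{equation}

\emph{Step 1: deviation toward truthful bids.} Take $h_i=s_i-S_i$. We have $h_i(p)=s_i(p)-s_i(p-m_i(p))$, and $s_i$ is non-decreasing and $Lk_i$-Lipschitz. Thus $|h_i|\le Lk_i|m_i|$ and $m_ih_i\ge h_i^2/(Lk_i)$. Lemma~\ref{lem:foc} and \eqref{eq:m} give
\[
\sum_i\E h_i(p^*)^2/k_i\lesssim\Omega+H^2+\sqrt\eta\,.
\]
Outside $\mc O$,
\[
\sum_ih_i(p^*)=\sum_i\big[s_i(p^*)-s_i(\pi(v(D)))\big]\,,
\]
and $\sum_is_i$ has slope at least $1/L$ within distance $1/(2L)$ of $\pi(v(D))$. Since $|M|\le\hat p$, it follows that
\[
M(D)^2\lesssim\Big(\sum_ih_i(p^*)\Big)^2\le\sum_i\frac{h_i(p^*)^2}{k_i}\,,\qquad k_i|\varphi_i(D)|\le|h_i(p^*)|+Lk_i|M(D)|\,.
\]
Consequently
\begin{equation}\label{eq:IU}
I\lesssim\Omega+H^2+\sqrt\eta\lesssim H\,.
\end{equation}
As $D$ is independent of costs and bids, $\sum_ik_i^2\,\E\int f(M^2+\varphi_i^2)\le\sqrt H\,I=o(H)$. Lemma~\ref{lem:int} gives $\Omega=o(H)$, and then \eqref{eq:IU} gives $I=o(H)$. Outside $\mc O$ the efficient outputs are $r_i(v(D))$, so the efficiency loss is $O(I+H^2)=o(H)$.

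\emph{Step 2: the payment.} The function $\tilde g_i=g_i\circ r_i^{-1}$ is $O(1)$-Lipschitz and vanishes at $0$ and $k_i$. Put $h_i=\tilde g_i\circ S_i$. For a small constant $\tau>0$, both $S_i\pm\tau h_i$ belong to $\mc A_i$, so $\mc L(h)=o(H)$ by Lemma~\ref{lem:foc}. The $\mathrm dS_i$ terms of $\mc L(h)$ sum to $o(H)$, by \eqref{eq:m}. Hence
\begin{equation}\label{eq:upfoc}
\sum_i\E[m_i(p^*)h_i(p^*)]=\sum_i\E\int S_i\,\tilde g_i(S_i)f(Q)\dd p+o(H)\,.
\end{equation}

Consider the left-hand side, with $v$, $M$ and $\varphi_i$ evaluated at $D$. Outside $\mc O$,
\[
m_i(p^*)=M-c_i'(r_i(v))\,k_i\varphi_i+O(\varphi_i^2)\,,\qquad h_i(p^*)=g_i(v)+O(k_i|\varphi_i|)\,.
\]
By \eqref{eq:key} and $\sum_ik_i\varphi_i=0$, the sum of the products is $Mg(v)+O(M^2+\sum_ik_i\varphi_i^2)$. Moreover, \eqref{eq:rg}, \eqref{eq:mom} and the bound on $\Prob(\mc O)$ give
\[
\E(g(v(D))-D)^2=\E\int(g-r)^2f(r)\,r'\dd z\lesssim H\,.
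\]
The left-hand side of \eqref{eq:upfoc} is thus $\E[DM(D)]+O(\sqrt{HI}+I+H^2)$. By \eqref{eq:R0}, this is $R-R^0+o(H)$.

On the right-hand side, $q\mapsto q\tilde g_i(q)$ is $O(k_i)$-Lipschitz, so replacing $S_i$ by $r_i(v(Q))$ costs $O(\Omega)$. The integrand becomes $\Phi_i(Q)$, where $\Phi_i=f\cdot(r_ig_i)\circ v$ is $O(k_i^2)$-Lipschitz and vanishes outside $(a,b)$. Since $Q(p)<z$ if and only if $p<P(z)$,
\begin{align*}
\int\Phi_i(Q)\dd p=-\int\Phi_i'P\dd z&=\int\Phi_i\,(\pi\circ v)'\dd z+O(k_i^2\|M\|_*)\\
&=\int f(r)\,r_ig_i\pi'\dd z+O(k_i^2\|M\|_*)\,.
\end{align*}
After summing and taking expectations, replacing $f(r(z))$ by $f(z)$ costs $O(H^{3/2})$. The right-hand side of \eqref{eq:upfoc} is therefore
\[
\int_a^bf\,z\pi'\sum_i\E[r_ir_i']\dd z+o(H)=\LU+o(H)\,.\qedhere
\]
\end{proof}

We can now compare the equilibria of the two formats.

\begin{corollary}\label{cor:rank}
For every $\delta>0$ there is $H_0>0$, depending only on $\delta$, $f$, $\hat p$ and $L$, with the following property. In a market satisfying Assumption~\ref{ass} with $H\le H_0$, consider for either format any Nash equilibrium of
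\begin{enumerate}
\item[(a)] the $\lip$ game with $K\ge H^{-2}$, or
\item[(b)] the game with action sets $\mc A_i$, or
\item[(c)] the game with jumps, provided that no unit is offered below cost.
\end{enumerate}
Then $|R-R^0-\Lambda|\le\delta H$, where $\Lambda$ is the markup of that format, and the efficiency loss is at most $\delta H$. In particular, if $|\LU-\LP|>2\delta H$, every such equilibrium of the format with the smaller markup has a lower expected payment than every such equilibrium of the other.
\end{corollary}

\begin{proof}
The bounds hold for all profiles with $\eta\le H^3$ once $H$ is small enough. Otherwise the counterexamples would form an unconcentrated sequence contradicting Theorem~\ref{th:pab} or~\ref{th:up}. This covers (b). Cases (a) and (c) follow from Propositions~\ref{prop:ex} and~\ref{prop:jump}.
\end{proof}

\section{The case of producers alike up to scale}\label{sec:scale}

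In this section the capacities are arbitrary, but the rescaled marginal costs $x\mapsto c_i(k_ix)$ have one fixed law. Then $\bar r_i(z)=k_iz$, and the second moment of the utilization rate,
\[
U(z)=\E\big[(r_i(z)/k_i)^2\big]=z^2+V(z)/H\,,
\]
does not depend on the capacities. Formulas \eqref{eq:LP} and \eqref{eq:LU} become
\begin{equation}\label{eq:scale}
\frac{\LP}H=\E\big[\tfrac12D\mu U''+\pi'\big(U-\tfrac12DU'\big)\big]\,,\qquad\frac{\LU}H=\E\big[\tfrac12D\pi'U'\big]>0\,,
\end{equation}
with all functions evaluated at $D$. Both are constants. Hence, for the equilibria in Corollary~\ref{cor:rank}, the ratio of the two excess payments $R-R^0$ tends to $\LP/\LU$ as $H\to0$.

\subsection{Quadratic costs}

Suppose that $c_i(q)=\beta_i+cq/k_i$, with $c>0$ and independent, identically distributed intercepts $\beta_i$. Constant intercepts give the heterogeneous quadratic costs of \citet{VCF}, with capacities inversely proportional to the cost slopes. Let $\nu(z)=\E[D-z\mid D>z]$.

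\begin{corollary}\label{cor:quad}
For these costs, under Assumption~\ref{ass},
\[
\frac{\LP}{\LU}=\frac{\E[D\nu(D)]+\Var(\beta_1)/c^2}{\E D^2}\,.
\]
If costs are known, then
\[
0<\frac{\LP}{\LU}\le\sqrt{\frac{\Var D}{\E D^2}}<1\,.
\]
\end{corollary}

\begin{proof}
Substitute $\pi'=c$, $\mu=c\nu$ and $U(z)=z^2+\Var(\beta_1)/c^2$ in \eqref{eq:scale}. The second claim follows from Cauchy--Schwarz and the classical identity $\E\nu(D)^2=\Var D$ \citep{HaW}. To verify the identity, write $\nu=\Gamma/G$ and integrate by parts:
\[
\int_a^b\frac{f\,\Gamma^2}{G^2}=2\int_a^b\Gamma-\Gamma(a)^2=\E(D-a)^2-(\E D-a)^2\,.\qedhere
\]
\end{proof}

With known quadratic costs, then, uncertain demand prevents the pay-as-bid auction from being perfectly competitive. Still, if the standard deviation of demand is five percent of its mean, the limiting markup is at most five percent of the uniform-price one. Private information can overturn this advantage.

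\begin{example}
Let $[a,b]=[0.1,0.12]$, $c=1$ and $\hat p=3$. Let $\beta_i$ take the values $0.2$ and $1.09$, with mean $1$. Then $p_a=1.1$ and $p_b=1.12$, and Assumption~\ref{ass} holds with $L=100$ for any density as in part (i). Since $\Var\beta_i=0.072$ and $\E D^2<0.0144$, we have $\LP>5\LU$.
\end{example}

\subsection{General costs}

Let $\lambda=f/G$ be the hazard rate of demand on $[a,b)$.

\begin{corollary}\label{cor:haz}
Let Assumption~\ref{ass} hold, with producers alike up to scale.
\begin{enumerate}
\item[(i)] If $\lambda$ is non-decreasing and $U(z)/z$ is strictly increasing on $[a,b]$, then $\LP<\LU$.
\item[(ii)] If $\lambda$ is non-decreasing and costs are known, then $\LP\le\LU/2$.
\item[(iii)] For a given $f$, the inequality $\LP\le\LU$ holds for every known technology (with any $L$) if and only if
\begin{equation}\label{eq:crit}
\int_a^xz\lambda(z)\dd z\le x^2\lambda(x)\,,\qquad\forall x\in(a,b)\,.
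\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Put $Z=(zU'-U)/2$, so that $Z'=zU''/2$. By Fubini's theorem,
\begin{equation}\label{eq:fub}
\E[\mu(D)Z'(D)]=\int_a^b\pi'(x)G(x)\int_a^x\lambda\dd Z\dd x\,.
\end{equation}
Under (i), $Z$ is non-negative and not identically zero, and $\int_a^x\lambda\dd Z\le\lambda(x)Z(x)$. Hence
\[
\LP/H\le\E\big[\pi'\big(Z+U-\tfrac12DU'\big)\big]=\LU/H-\E[\pi'Z]\,.
\]
This proves (i). With known costs, $Z=z^2/2$ and $\E[\pi'Z]=\LU/(2H)$, which proves (ii). In that case \eqref{eq:fub} also gives, for any hazard rate,
\[
\frac{\LU-\LP}H=\int_a^b\pi'(x)G(x)\Big(x^2\lambda(x)-\int_a^xz\lambda(z)\dd z\Big)\dd x\,.
\]
Thus \eqref{eq:crit} is sufficient. The factor multiplying $\pi'$ is bounded and continuous. If it is negative at some point, take $c_i(q)=\kappa(q/k_i)$ with a smooth $\kappa$ whose derivative is positive and sufficiently concentrated near that point. Then $\pi=\kappa$ on $J$, and $\LP>\LU$.
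\end{proof}

Condition \eqref{eq:crit} holds whenever $z\lambda(z)$ is non-decreasing. It fails at any point where $f(x)<a\,\Prob(D<x)\,\Prob(D>x)$, for instance in a deep trough between two modes of demand.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the expected payments in pay-as-bid and uniform-price auctions are determined to first order in the Herfindahl index by the demand distribution and the first two moments of the competitive supplies. Neither mixing nor the choice of equilibrium matters at this order, and the difference between the formats is a transfer between the buyer and the producers. For producers alike up to scale, known costs and a non-decreasing hazard rate favor pay-as-bid. Dispersed private costs or bimodal demand can favor uniform pricing.

The results are asymptotic. We give no numerical value for $H_0$, and it depends on the demand density, so they do not describe a fixed market as its uncertainty vanishes. Elastic demand, binding capacity constraints and correlated costs are not covered.

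\appendix
\section{Proof of Proposition~\ref{prop:jump}}\label{app}

Let $K\ge L$. The envelope \eqref{eq:env} of a right-continuous bid $S_i\le s_i$ has all the properties listed in the proof of Proposition~\ref{prop:ex}. Put
\[
q_i^+=\min\Big\{S_i(p^*),\;D-\sum_{j\ne i}S_j(p^*-)\Big\}\ge q_i\,.
\]
If producer $i$ alone switches to $S_i^K$, the clearing price stays the same or falls, and in both cases it sells at least $q_i^+$. The clearing price and its bid on each unit fall by at most $k_i/K$, and no unit is sold below cost. Its gain is therefore at least
\[
\int_{q_i}^{q_i^+}(p^*-c_i(q))\dd q-k_i^2/K\,.
\]
The integrand is positive for $q<q_i^+\le s_i(p^*)$. Letting $K\to\infty$, the equilibrium condition forces $q_i=q_i^+$ almost surely, for every $i$.

It follows that, almost surely, at most one bid jumps at $p^*$. Indeed, $D$ has a density and is independent of the bids, so a jump at $p^*$ almost surely entails $Q(p^*-)<D<Q(p^*)$. If two or more bids jumped there, we could find $i\ne j$ with $q_i<S_i(p^*)$ and $q_j>S_j(p^*-)$. This would give $q_i<q_i^+$.

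Now let all producers switch to their envelopes. The new clearing price lies in $[p^*-1/K,p^*]$, and producer $j$ sells between $S_j(p^*-1/K)$ and $S_j(p^*+1/K)$. As $K\to\infty$, this quantity converges to $q_j$ whenever $S_j$ is continuous at $p^*$. By market clearing, it converges for the remaining producer too. By bounded convergence, expected payments, costs and utilities tend to their equilibrium values.

Finally, a continuous deviation $S\le s_i$ earns $w_S$ evaluated at the clearing price, and $w_S$ is non-decreasing. It therefore earns no more against the rivals' envelopes than against their original bids, where its expected utility is at most the equilibrium one. Hence the regret of the envelope profile tends to zero. \hfill$\square$

\end{document}
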